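\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tY}{\widetilde{Y}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\title{Sharp Dimension-Free Convergence Analysis of the\\ Schr\"odinger-F\"ollmer Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

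\begin{document}
\maketitle

\begin{abstract}
The Schr\"odinger-F\"ollmer sampler (SFS) approximates a distribution $\mu$ on $\R^p$ by an Euler scheme of step size $s$ on the unit interval, with the drift estimated from $m$ Gaussian samples at each step. Let $f$ be the density ratio of $\mu$ to the standard normal distribution. When $f$ and $\nabla f$ are Lipschitz and $f$ has a positive lower bound, Jiao, Kang, Liu and Zhou bounded the error in the Wasserstein distance $W_2$ by $\mathcal O(\sqrt{ps}+\sqrt{p/\log m})$. Later work reached $\mathcal O(ps+\sqrt{p/m})$ under more smoothness. We prove the bound
$$\mathcal O(s+1/m).$$
It holds under weaker assumptions, which involve no second derivative of $f$, and its constant is free of $p$ and polynomial in the parameters of the assumptions. A single smooth target attains this rate for all $s$ and $m$. For the gradient-free form of SFS we obtain the same upper bound once the number of steps exceeds $p$ by a logarithmic factor. When $f$ may vanish, the regularized sampler has error of order $s+1/m$ in $W_1$ and $\sqrt{s+1/m}$ in $W_2$, up to logarithms and again without dependence on $p$.
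\end{abstract}

\section{Introduction}\label{sec:intro}
Many computations in Bayesian statistics and machine learning require draws from a distribution $\mu$ on $\R^p$ whose density is known only up to a constant. Markov chain Monte Carlo methods deliver such draws in the long-time limit, so their accuracy depends on how fast a chain mixes.

The Schr\"odinger-F\"ollmer sampler (SFS) of Huang et al.\ \cite{sfs} works on a fixed time interval instead. Write $G=N(0,\bI_p)$ and $f=\mathrm d\mu/\mathrm dG$. The diffusion
\begin{equation}\label{sde}
\mathrm dX_t=b(X_t,t)\dd t+\mathrm dB_t,\quad X_0=0,\qquad
b(x,t)=\frac{\E_{Z\sim G}[\nabla f(x+\sqrt{1-t}\,Z)]}{\E_{Z\sim G}[f(x+\sqrt{1-t}\,Z)]},
\end{equation}
which goes back to F\"ollmer \cite{follmer}, satisfies $X_1\sim\mu$. SFS takes $K$ Euler steps of size $s=1/K$ for \eqref{sde}. At each step it replaces the two expectations by averages over $m$ new Gaussian samples. We denote its output by $\tY_{t_K}$.

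Jiao, Kang, Liu and Zhou \cite{jklz} analyzed SFS without any convexity assumption. If $f$ and $\nabla f$ are Lipschitz and $f$ has a positive lower bound, their main theorem gives
\begin{equation}\label{old}
W_2(\Law(\tY_{t_K}),\mu)\le\mathcal O(\sqrt{ps})+\mathcal O\big(\sqrt{p/\log m}\big),
\end{equation}
and the last term becomes $\mathcal O(\sqrt{p/m})$ for bounded $f$. With one more derivative, Wang and Zhang \cite{wz1} obtained $\mathcal O(ps+\sqrt{p/m})$. With two more, Lin, Wang and Zhang \cite{lwz} obtained $\mathcal O((ps)^{3/2}|\log s|+\sqrt{p/m})$ for a Runge-Kutta scheme. These two papers reuse one batch of samples for all steps. In total variation, Wang and Zhang \cite{wz2} proved $\mathcal O(ps|\log s|+p/m)$ for SFS when $f$ has a positive lower bound and bounded derivatives of orders one to four. Kaneko and Nakano \cite{kn} proved the total variation bound $\mathcal O(\sqrt s)$ for the exact drift, assuming little more than finite relative Fisher information, and also treated densities that vanish. For Wasserstein bounds on the related diffusion-model samplers, see \cite{bb,koike}.

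In this paper we determine the exact order of the Wasserstein error of SFS. We show that
$$W_2(\Law(\tY_{t_K}),\mu)\le\mathcal O(s+1/m)$$
whenever $f$ has a positive lower bound and $\sqrt f$ has a bounded continuous gradient. These conditions follow from those of \eqref{old}. The constant does not involve $p$, and a matching lower bound holds. We also treat the gradient-free drift estimator. Finally, for targets whose density ratio may vanish, we improve the rate $(\log m)^{-1/10}$ of \cite{jklz} to $m^{-1/2}$ up to logarithms.

Several ideas that we use are known. The drift of \eqref{sde} is a martingale along the solution \cite{follmer,lehec}, and \cite{kn} uses this to bound the relative entropy of the Euler scheme. Orthogonality of local errors gives first-order bounds in \cite{bb}. The $1/m$ bias of a ratio estimator is classical \cite{apss}, and \cite{wz2} exploits it for SFS in a weak error analysis. Our proof combines these facts with a change of measure that expresses the weak error along the exact diffusion. In that form the error can be estimated without higher derivatives of $f$, and in a dual Sobolev norm that controls $W_2$.

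Section \ref{sec:sfs} describes the sampler and the assumptions. Section \ref{sec:main} states the results, and Section \ref{sec:concl} concludes. All proofs are in Appendix \ref{sec:app}.

\section{Schr\"odinger-F\"ollmer sampler}\label{sec:sfs}
Let $|\cdot|$ be the Euclidean norm. The two assumptions of \cite{jklz} are
\begin{itemize}
\item[(\textbf{A1})] both $f$ and $\nabla f$ are $\gamma$-Lipschitz;
\item[(\textbf{A2})] $f\ge\xi$ for a constant $\xi>0$.
\end{itemize}
In most of our results (\textbf{A1}) is replaced by
\begin{itemize}
\item[(\textbf{B})] $f\in C^1(\R^p)$ and $|\nabla f|^2\le\kappa f$ for a constant $\kappa>0$.
\end{itemize}
Let $Q_t\psi(x)=\E_{Z\sim G}[\psi(x+\sqrt t Z)]$ and $h(x,t)=Q_{1-t}f(x)$, so that $b=\nabla\log h$. Under (\textbf{B}) and (\textbf{A2}) we put
\begin{equation}\label{param}
L=\sqrt{\kappa/\xi},\qquad \ell=1+\log(1+L^2).
\end{equation}
Since $\int f\dd G=1$, we have $\xi\le1$ and $\kappa\le L^2$.

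\begin{proposition}\label{prop}
Assume {\rm(\textbf{B})} and {\rm(\textbf{A2})}. Then $|b|\le L$ and $\|\nabla b(x,t)\|_{\rm op}\le L(1-t)^{-1/2}+L^2$. Equation \eqref{sde} has a unique strong solution, and $X_1\sim\mu$. For every measurable $\psi$ of polynomial growth,
\begin{equation}\label{bayes}
\E\Big[\frac{\psi(X_1)}{f(X_1)}\,\Big|\,B_r,\ r\le t\Big]=\frac{Q_{1-t}\psi(X_t)}{h(X_t,t)}.
\end{equation}
\end{proposition}

\begin{remark}\label{rem:B}
\begin{itemize}
\item[(i)] (\textbf{A1}) implies (\textbf{B}) with $\kappa=2\gamma$. This is the classical inequality $0\le f(x-\nabla f(x)/\gamma)\le f(x)-|\nabla f(x)|^2/(2\gamma)$, which uses only the Lipschitz continuity of $\nabla f$.
\item[(ii)] Under (\textbf{A2}), the other half of (\textbf{A1}) also suffices: a $\gamma$-Lipschitz $f\in C^1$ satisfies (\textbf{B}) with $\kappa=\gamma^2/\xi$.
\item[(iii)] (\textbf{B}) implies that $\sqrt f$ is $(\sqrt\kappa/2)$-Lipschitz. Thus $f$ grows at most quadratically and $\nabla f$ at most linearly.
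\end{itemize}
\end{remark}

Given independent $Z_1,\dots,Z_m\sim G$ and $t<1$, the drift is estimated by
\begin{equation}\label{est1}
\tilde b_m(x,t)=\frac{\sum_{j=1}^m\nabla f(x+\sqrt{1-t}\,Z_j)}{\sum_{j=1}^m f(x+\sqrt{1-t}\,Z_j)},
\end{equation}
or, after Gaussian integration by parts, by the gradient-free expression
\begin{equation}\label{est2}
\tilde b_m(x,t)=\frac{\sum_{j=1}^mZ_jf(x+\sqrt{1-t}\,Z_j)}{\sqrt{1-t}\,\sum_{j=1}^m f(x+\sqrt{1-t}\,Z_j)}.
\end{equation}
Neither requires the normalizing constant of $f$. The proofs in \cite{jklz} concern \eqref{est1}, and we use \eqref{est1} unless we say otherwise. Algorithm \ref{alg} is the sampler of \cite{sfs,jklz}, unchanged.

\begin{algorithm}[H]
\caption{SFS with Monte Carlo drift}\label{alg}
\begin{algorithmic}[1]
\STATE Given integers $K,m\ge1$, set $s=1/K$, $t_k=ks$ and $\tY_{t_0}=0$.
\FOR{$k=0,\dots,K-1$}
\STATE Draw $\epsilon_{k+1}$ and a batch $\bZ_k=(Z_1,\dots,Z_m)$ from $G$, all independent of each other and of the past.
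\STATE Evaluate $\tilde b_m(\tY_{t_k},t_k)$ with the batch $\bZ_k$.
\STATE Set $\tY_{t_{k+1}}=\tY_{t_k}+s\,\tilde b_m(\tY_{t_k},t_k)+\sqrt s\,\epsilon_{k+1}$.
\ENDFOR
\STATE Return $\tY_{t_K}$.
\end{algorithmic}
\end{algorithm}

When (\textbf{A2}) fails, we regularize as in \cite{jklz}. For $\varepsilon\in[0,1]$ let
$$\mu_\varepsilon=(1-\varepsilon)\mu+\varepsilon G,\qquad f_\varepsilon=(1-\varepsilon)f+\varepsilon,$$
and let $\tY^\varepsilon_{t_K}$ be the output of Algorithm \ref{alg} applied to $f_\varepsilon$.

\section{Sharp nonasymptotic bounds}\label{sec:main}
For $d\ge1$, the Wasserstein distance $W_d(\nu_1,\nu_2)$ is the infimum of $(\E|U_1-U_2|^d)^{1/d}$ over all pairs with $U_1\sim\nu_1$ and $U_2\sim\nu_2$. Our main result is the following.

\begin{theorem}\label{th1}
Assume {\rm(\textbf{B})} and {\rm(\textbf{A2})}, let $L,\ell$ be as in \eqref{param}, and put $\delta=s+\ell/m$. There are universal constants $C<\infty$ and $c_0\in(0,1]$ such that, for all $p,K,m\ge1$,
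\begin{equation}\label{main}
W_2(\Law(\tY_{t_K}),\mu)\le C(L+L^3)\Big(s+\frac{\ell}{m}\Big).
\end{equation}
If $L^2\delta\le c_0$, then moreover
\begin{align}
W_2(\Law(\tY_{t_K}),\mu)&\le C\big(\sqrt\kappa\,s+L^2\sqrt{1+\kappa}\;\delta\big),\label{mainW2}\\
W_1(\Law(\tY_{t_K}),\mu)&\le C\big(\sqrt\kappa\,s+\kappa\,\ell\,\delta\big).\label{mainW1}
\end{align}
In particular, these bounds hold under {\rm(\textbf{A1})} and {\rm(\textbf{A2})} with $\kappa=2\gamma$.
\end{theorem}

\begin{remark}
For fixed $L$, accuracy $\zeta$ in $W_2$ is reached with $K$ and $m$ of order $1/\zeta$, that is, with $\mathcal O(\zeta^{-2})$ evaluations of $f$ and $\nabla f$. The corresponding counts are $p^2\zeta^{-4}$ in \cite{jklz} (for bounded $f$), $p^2\zeta^{-3}$ in \cite{wz1}, and $p^2\zeta^{-8/3}$ up to logarithms in \cite{lwz}. The constant in \eqref{old} comes from Gronwall's inequality and is exponential in a power of $\gamma/\xi$, whereas the one in \eqref{main} is polynomial. As in the earlier results, the parameters of the assumptions may themselves deteriorate with $p$ along a given family of targets. Our proof also covers the exact drift, with $\delta=s$. It does not cover the reuse of one batch for all steps.
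\end{remark}

Neither term of \eqref{main} can be improved, even for an analytic $f$ and even with regularization.

\begin{theorem}\label{th2}
There are universal constants $\theta_0\in(0,1/2]$ and $c>0$ such that the target with $f(x)\propto1-\theta_0\cos x_1$ satisfies
$$W_2(\Law(\tY^\varepsilon_{t_K}),\mu)\ge W_1(\Law(\tY^\varepsilon_{t_K}),\mu)\ge c\Big(s+\frac1m\Big)$$
for all $p,K,m\ge1$ and all $\varepsilon\in[0,1]$.
\end{theorem}

\begin{remark}
This $f$ is bounded and satisfies (\textbf{A1}) and (\textbf{A2}) with constants independent of $p$. The case $\varepsilon=0$ shows that its error is of exact order $s+1/m$. Hence the cost $Km\asymp\zeta^{-2}$ is optimal for this sampler.
\end{remark}

We turn to the gradient-free estimator.

\begin{theorem}\label{th3}
Assume {\rm(\textbf{A1})} and {\rm(\textbf{A2})}, and run Algorithm \ref{alg} with \eqref{est2}. There is a constant $C$, depending only on $\gamma/\xi$, such that for all $p,K,m\ge1$,
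$$W_2(\Law(\tY_{t_K}),\mu)\le C\Big(s+\frac{1+\sqrt{ps\log(eK)}}{m}\Big).$$
\end{theorem}

\begin{remark}\label{rem:free}
The bound is always $\mathcal O(s+\sqrt p/m)$, and it is $\mathcal O(s+1/m)$ when $K\ge p\log(eK)$. Some dependence on $p$ is unavoidable for \eqref{est2}. Indeed, for $f\equiv1$ the output is centered Gaussian with covariance $(1+\frac sm\sum_{j=1}^Kj^{-1})\bI_p$, so its $W_2$ error is of order $\sqrt p\,s\log(eK)/m$.
\end{remark}

The right side of \eqref{mainW1} depends on $\xi$ only through a logarithm. This allows us to drop (\textbf{A2}), and so to include compactly supported targets.

\begin{theorem}\label{th4}
Assume {\rm(\textbf{B})} only. Fix $\lambda_0\ge1/c_0$, and define $\tau$ and $\varepsilon$ by
$$\tau=s+\frac{1+\log(1+m)}m,\qquad\frac{\varepsilon}{1-\varepsilon}=\lambda_0\kappa\tau.$$
There is a constant $C$, depending only on $\kappa$ and $\lambda_0$, such that for all $p,K,m\ge1$,
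$$W_1(\Law(\tY^\varepsilon_{t_K}),\mu)\le C\tau\log(e+1/\tau),\qquad
W_2(\Law(\tY^\varepsilon_{t_K}),\mu)\le C\sqrt\tau\,\log(e+1/\tau).$$
\end{theorem}

\begin{remark}
Under (\textbf{A1}), the $W_2$ bound stated in \cite{jklz} for the regularized sampler is $\mathcal O(\sqrt{ps})+C_p(\log m)^{-1/10}$, with $m^{-1/10}$ in the last term for bounded $f$. By Theorem \ref{th2}, the $W_1$ bound above is optimal up to logarithms among all choices of $\varepsilon$. Our choice needs no normalizing constant. If $g\propto f$ satisfies $|\nabla g|^2\le\kappa_gg$, one runs Algorithm \ref{alg} on $g+\lambda_0\kappa_g\tau$.
\end{remark}

\section{Conclusion}\label{sec:concl}
Under a first-derivative condition and a positive lower bound on the density ratio, the worst-case $W_2$ error of SFS with the estimator \eqref{est1} is of exact order $s+1/m$ in every dimension. Without the lower bound, the same order holds in $W_1$ up to logarithms. Two questions are not settled here. We have not shown that the square root in the $W_2$ bound of Theorem \ref{th4} is necessary. For the gradient-free estimator, a gap remains between the dimension-dependent term of Theorem \ref{th3} and the example in Remark \ref{rem:free}.

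\appendix
\section{Appendix}\label{sec:app}
We write $\pi(\psi)=\int\psi\dd\pi$, $\|U\|_q=(\E|U|^q)^{1/q}$, and $|\cdot|_F$ for the Frobenius norm. Time integrals without limits run over $[0,1]$. The constants $C,c>0$ may change from line to line, and they are universal unless we say otherwise.

We use the following Gaussian inequalities, valid in every dimension \cite{bgl}.
\begin{itemize}
\item Poincar\'e: $\Var_G\psi\le G(|\nabla\psi|^2)$.
\item Log-Sobolev: $\KL(\psi^2G\,|\,G)\le2G(|\nabla\psi|^2)$ if $G(\psi^2)=1$.
\item Talagrand: $W_2^2(\pi,G)\le2\KL(\pi|G)$.
\item Concentration: if $\psi$ is $1$-Lipschitz and $G(\psi)=0$, then $G(e^{\lambda\psi})\le e^{\lambda^2/2}$ for $\lambda\in\R$, and hence $G(\psi\ge y)\le e^{-y^2/2}$ for $y\ge0$.
\end{itemize}
Averaging over $\lambda\sim N(0,1/2)$ in the last item gives $G(e^{\psi^2/4})\le\sqrt2$. By the variational formula for relative entropy, every probability measure $\pi$ and every $1$-Lipschitz $\psi$ therefore satisfy
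\begin{equation}\label{ent}
\pi\big((\psi-G(\psi))^2\big)\le4\KL(\pi|G)+2.
\end{equation}
We also use $\KL(\pi|G)\le\log G((\mathrm d\pi/\mathrm dG)^2)$, which follows from Jensen's inequality.

\subsection{Proof of Proposition \ref{prop}}
\begin{proof}
The argument is standard \cite{follmer,lehec}; we check it under (\textbf{B}). Let $\sigma=\sqrt{1-t}$. By (\textbf{B}) and the Poincar\'e inequality,
\begin{equation}\label{basic}
\E|\nabla f(x+\sigma Z)|^2\le\kappa h(x,t),\qquad\Var f(x+\sigma Z)\le\sigma^2\kappa h(x,t).
\end{equation}
Hence $|b|^2\le\kappa/h\le L^2$. For $t<1$ we have $\nabla^2h=\sigma^{-1}\E[Z\,\nabla f(x+\sigma Z)^\top]$, whose operator norm is at most $\sqrt{\kappa h}/\sigma$. Since $\nabla b=\nabla^2h/h-bb^\top$, the bound on $\nabla b$ follows. This bound is integrable in $t$, so \eqref{sde} has a unique strong solution.

By It\^o's formula, $h(B_t,t)$ is the stochastic exponential of $\int_0^tb(B_r,r)\cdot\mathrm dB_r$. By Girsanov's theorem, the law of $X$ has density $\omega\mapsto f(\omega_1)$ with respect to Wiener measure. This gives $X_1\sim\mu$, and Bayes' formula gives \eqref{bayes}.
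\end{proof}

\subsection{Preliminary lemmas for Theorem \ref{th1}}
Throughout this subsection (\textbf{B}) and (\textbf{A2}) hold. A \emph{test function} is a bounded smooth function with bounded derivatives. For a test function $\varphi$, put
\begin{equation}\label{defu}
u(x,t)=Q_{1-t}(f\varphi)(x)/h(x,t).
\end{equation}

\begin{lemma}\label{lem:grad}
For all $x$ and $t<1$, and every test function $\varphi$,
$$\sqrt{1-t}\,|b(x,t)|\le2\sqrt\ell,\qquad|\nabla u(x,t)|\le4\ell\sup|\nabla\varphi|,\qquad
\Var_\mu\varphi\le\frac{2+5\kappa}{\xi}\,\mu(|\nabla\varphi|^2).$$
\end{lemma}
\begin{proof}
Let $\sigma=\sqrt{1-t}$ and $\pi(\mathrm dz)=f(x+\sigma z)G(\mathrm dz)/h(x,t)$. By \eqref{basic}, $\KL(\pi|G)\le\log(1+L^2)$, so the right side of \eqref{ent} is at most $4\ell$. Differentiating the heat kernel gives, for a unit vector $\mathbf e$,
$$\sigma\,\mathbf e\cdot b=\E_{Z\sim\pi}[\mathbf e\cdot Z],\qquad
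\mathbf e\cdot\nabla u=\Cov_{Z\sim\pi}\big(\sigma^{-1}\varphi(x+\sigma Z),\ \mathbf e\cdot Z\big).$$
The first two claims follow from \eqref{ent} and the Cauchy-Schwarz inequality.

For the third, let $\psi=\varphi-G(\varphi)$, and scale so that $G(\psi^2)=1$. Then $G(|\nabla\psi|^2)\ge1$ by the Poincar\'e inequality. The function $g=\sqrt f$ is $(\sqrt\kappa/2)$-Lipschitz and $G(g)\le1$, so $f\le2+2(g-G(g))^2$. Applying \eqref{ent} to the measure $\psi^2G$, and then the log-Sobolev inequality, we get
$$\Var_\mu\varphi\le G(\psi^2f)\le2+\frac\kappa2\big(8G(|\nabla\psi|^2)+2\big)\le(2+5\kappa)\,G(|\nabla\varphi|^2).$$
Finally, $G\le\mu/\xi$.
\end{proof}

The next lemma bounds the error of the drift estimator in terms of the local value $h(x,t)$. The lower bound $\xi$ enters the estimates only through $\ell$.

\begin{lemma}\label{lem:mc}
The estimator \eqref{est1} satisfies $|\tilde b_m|\le L$. If $m\ge L^2$, then $\eta=\tilde b_m(x,t)-b(x,t)$ satisfies
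$$\E|\eta|^2\le\frac{C\ell\kappa}{m\,h(x,t)},\qquad|\E\eta|\le\frac{C\sqrt\ell\,\kappa}{m\,h(x,t)}.$$
\end{lemma}
\begin{proof}
Let $\sigma=\sqrt{1-t}$, $F=\frac1m\sum_jf(x+\sigma Z_j)$ and $A=\frac1m\sum_j\nabla f(x+\sigma Z_j)$. By (\textbf{B}), $|A|^2\le\kappa F$, so $|\tilde b_m|=|A|/F\le L$.

Now let $m\ge L^2$, and put $n=mh/\kappa\ge1$ and $T=\sqrt{F/h}$. Then $\E T^2=1$ and $T^2\ge\xi/h\ge1/n$. Moreover,
$$\sum_j|\nabla_{Z_j}T|^2=\frac{\sigma^2\sum_j|\nabla f(x+\sigma Z_j)|^2}{4m^2hF}\le\frac{\sigma^2}{4n}.$$
The Poincar\'e inequality in $\R^{mp}$ gives $1\ge\E T\ge(\E T)^2\ge1-\sigma^2/(4n)\ge3/4$. Concentration then gives $\|T-1\|_8\le C\sigma/\sqrt n$ and $\Pb(T\le1/2)\le e^{-n/8}$. Therefore
\begin{equation}\label{T}
\|T^2-1\|_4\le C\sigma/\sqrt n,\qquad\E T^{-8}\le2^8+n^4e^{-n/8}\le C.
\end{equation}

The vectors $U_j=\nabla f(x+\sigma Z_j)-\nabla h$ are independent and centered. By (\textbf{B}), \eqref{basic} and $\kappa\le mh$,
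$$\E|U_1|^2\le\kappa h,\qquad\E|U_1|^4\le16\kappa^2(h^2+\kappa h)\le32m\kappa^2h^2.$$
Since $\E|\sum_jU_j|^4\le m\E|U_1|^4+3m^2(\E|U_1|^2)^2$, we obtain $\|(A-\nabla h)/h\|_4\le C/\sqrt n$.

The vector
$$V=T^2\eta=(A-\nabla h)/h-b\,(T^2-1)$$
is centered. By \eqref{T} and Lemma \ref{lem:grad}, $\|V\|_4\le C(1+\sigma|b|)/\sqrt n\le C\sqrt{\ell/n}$. Hence $\|\eta\|_2\le\|T^{-2}\|_4\|V\|_4\le C\sqrt{\ell/n}$. Finally, $\E V=0$ means that
\begin{equation}\label{biasid}
\E\eta=\E[\eta\,(1-F/h)],
\end{equation}
and so $|\E\eta|\le\|\eta\|_2\|T^2-1\|_2\le C\sqrt\ell/n$.
\end{proof}

We need two known tools, and include their short proofs. The first is a form of the energy inequality for BMO martingales \cite{kazamaki}. The second is Peyre's comparison of $W_2$ with a dual Sobolev norm \cite{peyre}.

\begin{lemma}\label{lem:energy}
Let $g_t\ge0$ be progressively measurable, with $\E[\int_t^1g_r\dd r\,|\,\cF_t]\le\alpha$ for every $t$. Let $U$ be continuous and adapted, with $U_0=0$. Then
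$\E\int|U_t|^2g_t\dd t\le\alpha\,\E\sup_t|U_t|^2$.
\end{lemma}
\begin{proof}
Put $U^*_t=\sup_{r\le t}|U_r|^2$ and $r_i=i2^{-n}$, and let $[t]$ be the largest $r_i\le t$. Then
$$\E\int U^*_{[t]}\,g_t\dd t=\sum_{i=1}^{2^n}\E\Big[(U^*_{r_i}-U^*_{r_{i-1}})\int_{r_i}^1g_t\dd t\Big]\le\alpha\,\E U_1^*.$$
Let $n\to\infty$ and use monotone convergence.
\end{proof}

\begin{lemma}\label{lem:dual}
Let $\nu$ be an absolutely continuous probability measure with finite second moment. If $|\nu(\varphi)-\mu(\varphi)|\le\Lambda\,\mu(|\nabla\varphi|^2)^{1/2}$ for all test functions $\varphi$, then $W_2(\nu,\mu)\le2\Lambda$.
\end{lemma}
\begin{proof}
By mollification, the hypothesis extends to bounded Lipschitz $\varphi$. For such $\varphi$, the function $\varphi_r(x)=\inf_y\{\varphi(y)+|x-y|^2/(2r)\}$ is bounded and Lipschitz in $(r,x)$, and $\partial_r\varphi_r=-|\nabla\varphi_r|^2/2$ almost everywhere. Put $\pi_r=(1-r)^2\mu+(1-(1-r)^2)\nu$ and $y_r=(1-r)\mu(|\nabla\varphi_r|^2)^{1/2}$. For almost every $r\in(0,1)$,
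$$\frac{\mathrm d}{\mathrm dr}\pi_r(\varphi_r)=2(1-r)(\nu-\mu)(\varphi_r)-\tfrac12\pi_r(|\nabla\varphi_r|^2)\le2\Lambda y_r-\tfrac12y_r^2\le2\Lambda^2.$$
Thus $\nu(\varphi_1)-\mu(\varphi)\le2\Lambda^2$. By Kantorovich duality, the supremum of the left side over $\varphi$ is $W_2^2(\nu,\mu)/2$.
\end{proof}

We now place the exact diffusion and the batches on one probability space. Under $\Pb$, let $X$ solve \eqref{sde}, and let the batches $\bZ_0,\dots,\bZ_{K-1}$ be independent of $B$. Let $\cF_t$ be the completed $\sigma$-field generated by $(B_r)_{r\le t}$ and the batches $\bZ_k$ with $t_k\le t$. Put $v_t=b(X_t,t)$ and $H_t=\nabla b(X_t,t)$. For $t\in[t_k,t_{k+1})$, define
$$N_t=v_t-v_{t_k},\qquad\eta_t=\tilde b_m(X_{t_k},t_k)-v_{t_k},\qquad\Delta_t=\eta_t-N_t,$$
where $\tilde b_m$ uses the batch $\bZ_k$. All three processes are bounded by $2L$. Let $S_t=\int_0^tN_r\dd r$.

\begin{lemma}\label{lem:mart}
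For every $t$ we have $\E[1/h(X_t,t)]=1$ and $\E[\int_t^1|H_r|_F^2\dd r\,|\,\cF_t]\le L^2$. Moreover,
$$\E\int|H_t|_F^2\dd t\le\kappa,\qquad\E\int|N_t|^2\dd t\le\kappa s,\qquad\Big\|\sup_t|S_t|\Big\|_2\le3\sqrt\kappa\,s.$$
\end{lemma}
\begin{proof}
Take $\psi=1$ and $\psi=\nabla f$ in \eqref{bayes}. This shows that $1/h(X_t,t)$ and $v_t$ are continuous martingales on $[0,1]$, and the first starts at $1$. By It\^o's formula, $\mathrm dv_t=H_t\dd B_t$. The two bounds on $H$ follow from the It\^o isometry, since $|v_1|\le L$ and $\E|v_1|^2=G(|\nabla f|^2/f)\le\kappa$.

Next,
\begin{equation}\label{Nk}
\E\Big[\int_{t_k}^{t_{k+1}}|N_t|^2\dd t\,\Big|\,\cF_{t_k}\Big]\le s\,\E\Big[\int_{t_k}^{t_{k+1}}|H_t|_F^2\dd t\,\Big|\,\cF_{t_k}\Big],
\end{equation}
and summing gives the bound on $N$, as in \cite{kn}.

Put $J_k=\int_{t_k}^{t_{k+1}}|N_t|\dd t$. Then $\sum_k\E J_k^2\le s\,\E\int|N_t|^2\dd t\le\kappa s^2$. The sequence $(S_{t_k})_k$ is a martingale with $|S_{t_{k+1}}-S_{t_k}|\le J_k$, so Doob's inequality gives $\|\max_k|S_{t_k}|\|_2\le2\sqrt\kappa\,s$. It remains to note that $\sup_t|S_t|\le\max_k|S_{t_k}|+\max_kJ_k$.
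\end{proof}

\begin{lemma}\label{lem:gir}
Let $D_t=\exp(\int_0^t\Delta_r\cdot\mathrm dB_r-\frac12\int_0^t|\Delta_r|^2\dd r)$. Under $\widetilde\Pb=D_1\Pb$, the law of $X_1$ is $\Law(\tY_{t_K})$. There is a universal $c_0\in(0,1]$ such that $L^2\delta\le c_0$ implies
$$\E\int|\Delta_t|^2\dd t\le C\kappa\delta,\qquad\E\sup_t(D_t-1)^2\le C\kappa\delta,\qquad\E\int(D_t-1)^2|\Delta_t|^2\dd t\le CL^2\kappa\delta^2.$$
\end{lemma}
\begin{proof}
Since $\Delta$ is bounded, $D$ is a square-integrable martingale. Under $\widetilde\Pb$, the process $\widetilde B_t=B_t-\int_0^t\Delta_r\dd r$ is an $(\cF_t)$-Brownian motion, and
$$X_{t_{k+1}}=X_{t_k}+s\,\tilde b_m(X_{t_k},t_k)+\widetilde B_{t_{k+1}}-\widetilde B_{t_k}.$$
The density of $\widetilde\Pb$ on $\cF_{t_k}$ is $D_{t_k}$, which depends only on $(B_r)_{r\le t_k}$ and $\bZ_0,\dots,\bZ_{k-1}$. Hence, under $\widetilde\Pb$, the batch $\bZ_k$ is still standard Gaussian and independent of these variables. This proves the first claim.

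Suppose that $L^2\delta\le1$. Then $m\ge L^2$, so Lemma \ref{lem:mc} applies. Under $\Pb$ the batches are independent of $X$, and $\E[1/h(X_{t_k},t_k)]=1$. Therefore $\E|\eta_t|^2\le C\ell\kappa/m$, and Lemma \ref{lem:mart} gives $\E\int|\Delta_t|^2\dd t\le C\kappa\delta$.

Fix $t\in[t_j,t_{j+1})$. On $[t,t_{j+1})$ we use $|\Delta|\le2L$. On the later intervals we use \eqref{Nk}, Lemma \ref{lem:mart}, and Lemma \ref{lem:mc} with $h\ge\xi$. This yields
$$\E\Big[\int_t^1|\Delta_r|^2\dd r\,\Big|\,\cF_t\Big]\le4L^2s+2L^2s+\frac{C\ell L^2}m\le C_1L^2\delta=:\alpha,$$
with a universal $C_1\ge1$. Let $M=\E\sup_t(D_t-1)^2<\infty$. By Doob's inequality and Lemma \ref{lem:energy},
$$M\le4\,\E\int D_t^2|\Delta_t|^2\dd t\le8\,\E\int|\Delta_t|^2\dd t+8\alpha M.$$
Take $c_0=1/(16C_1)$. Then $8\alpha\le1/2$, and so $M\le C\kappa\delta$. By Lemma \ref{lem:energy} again, the last quantity in the statement is at most $\alpha M$.
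\end{proof}

\subsection{Proof of Theorem \ref{th1}}
\begin{proof}
Let $\nu=\Law(\tY_{t_K})$, and assume first that $L^2\delta\le c_0$.

\emph{Step 1: an identity for the error.} Let $\varphi$ be a test function, let $u$ be as in \eqref{defu}, and put $a_t=\nabla u(X_t,t)$. This process is bounded by Lemma \ref{lem:grad}. The formula $\nabla u=Q_{1-t}(\nabla(f\varphi))/h-ub$ shows that it is continuous on $[0,1]$, with $a_1=\nabla\varphi(X_1)$. For $t<1$, the function $u$ is smooth and solves
\begin{equation}\label{pde}
\partial_tu+b\cdot\nabla u+\tfrac12\operatorname{tr}\nabla^2u=0.
\end{equation}
Hence
\begin{equation}\label{rep}
\varphi(X_1)-\mu(\varphi)=\int a_t\cdot\mathrm dB_t,\qquad\E\int|a_t|^2\dd t=\Var_\mu\varphi.
\end{equation}
By Lemma \ref{lem:gir} and the It\^o isometry,
\begin{align*}
\nu(\varphi)-\mu(\varphi)&=\E\big[(D_1-1)(\varphi(X_1)-\mu(\varphi))\big]=\E\int D_t\,\Delta_t\cdot a_t\dd t\\
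&=\E\int\eta_t\cdot a_t\dd t-\E\int N_t\cdot a_t\dd t+\E\int(D_t-1)\Delta_t\cdot a_t\dd t.
\end{align*}

Under $\Pb$ the batches are independent of the whole path of $X$. In the first term we may therefore replace $\eta_t$ by $\beta_t=\E[\eta_t\,|\,X]$. For $t\in[t_k,t_{k+1})$, Lemma \ref{lem:mc} gives $|\beta_t|\le C\sqrt\ell\,\kappa/(m\,h(X_{t_k},t_k))$. Since $\E[1/h]=1$ and $\E[1/h^2]\le1/\xi$ along $X$,
\begin{equation}\label{beta}
\|\beta_t\|_1\le C\kappa\delta,\qquad\|\beta_t\|_2\le CL\sqrt\kappa\,\delta.
\end{equation}

In the second term we integrate by parts in time. Differentiating \eqref{pde} in $x$ gives $\mathrm da_t=-H_ta_t\dd t+\nabla^2u(X_t,t)\dd B_t$. It follows that
$$S_t\cdot a_t-\int_0^t(N_r\cdot a_r-S_r\cdot H_ra_r)\dd r$$
is a local martingale on $[0,1)$. It is bounded and continuous on $[0,1]$, because $\|H_r\|_{\rm op}\le L(1-r)^{-1/2}+L^2$. Its mean at $t=1$ is therefore zero. We arrive at $\nu(\varphi)-\mu(\varphi)=I_1-I_2-I_3+I_4$, where
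\begin{align*}
I_1&=\E\int\beta_t\cdot a_t\dd t,&I_2&=\E[S_1\cdot\nabla\varphi(X_1)],\\
I_3&=\E\int S_t\cdot H_ta_t\dd t,&I_4&=\E\int(D_t-1)\Delta_t\cdot a_t\dd t.
\end{align*}

\emph{Step 2: the bound in $W_2$.} By Lemma \ref{lem:mart}, $|I_2|\le3\sqrt\kappa\,s\,\mu(|\nabla\varphi|^2)^{1/2}$. By Lemmas \ref{lem:energy} and \ref{lem:mart},
$$\E\int|S_t|^2|H_t|_F^2\dd t\le9L^2\kappa s^2.$$
Apply the Cauchy-Schwarz inequality to $I_1$, $I_3$ and $I_4$, and use \eqref{rep} for the factor $a_t$. The other factors are bounded by \eqref{beta}, the last display and Lemma \ref{lem:gir}, respectively. Thus
$$|I_1|+|I_3|+|I_4|\le CL\sqrt\kappa\,\delta\,(\Var_\mu\varphi)^{1/2}\le CL^2\sqrt{1+\kappa}\;\delta\,\mu(|\nabla\varphi|^2)^{1/2},$$
where the second inequality uses Lemma \ref{lem:grad}. Now \eqref{mainW2} follows from Lemma \ref{lem:dual}.

\emph{Step 3: the bound in $W_1$.} Let $|\nabla\varphi|\le1$, so that $|a_t|\le4\ell$. Then $|I_1|\le C\ell\kappa\delta$ by \eqref{beta}, and $|I_2|\le3\sqrt\kappa\,s$. By Lemmas \ref{lem:mart} and \ref{lem:gir},
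\begin{align*}
|I_3|&\le4\ell\,\Big\|\sup_t|S_t|\Big\|_2\Big(\E\int|H_t|_F^2\dd t\Big)^{1/2}\le12\ell\kappa s,\\
|I_4|&\le4\ell\,\Big\|\sup_t|D_t-1|\Big\|_2\Big(\E\int|\Delta_t|^2\dd t\Big)^{1/2}\le C\ell\kappa\delta.
\end{align*}
By truncation and mollification, $1$-Lipschitz test functions suffice in the dual formula for $W_1$. This proves \eqref{mainW1}.

\emph{Step 4: all $K$ and $m$.} If $L^2\delta\le c_0$, then \eqref{main} follows from \eqref{mainW2} and $\kappa\le L^2$. Otherwise, drive $X$ and $\tY$ by the same Brownian increments. Both drifts are bounded by $L$, so $W_2(\nu,\mu)\le2L\le2L^3\delta/c_0$.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}
\begin{proof}
We test against the $1$-Lipschitz function $\varphi(x)=\cos x_1$. The first coordinate of the sampler evolves on its own, so we may take $p=1$. For $\theta\in[0,1/2]$, let $\mu^\theta$ be the target with density ratio proportional to $1-\theta\cos x$, and let $\nu^\theta$ be the law of the corresponding output. The quantities $b$, $\tilde b_m$ and $u$ do not change when $f$ is rescaled, so in Steps 1--3 we take $f=1-\theta\cos x$. Primes denote derivatives in $x$, and all $\mathcal O$ terms are uniform in $x,t,\theta,K,m$.

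With $q_t=e^{-(1-t)/2}$, we have
$$h=1-\theta q_t\cos x,\qquad u=\frac{q_t\cos x-\theta(1+q_t^4\cos2x)/2}{h}.$$
Hence $b=\theta q_t\sin x+\mathcal O(\theta^2)$ and $u=q_t\cos x+\mathcal O(\theta)$, and these expansions may be differentiated twice in $x$.

\emph{Step 1: the Monte Carlo error in one step.} Condition on $\tY_{t_k}=x$. Write $q=q_{t_k}$ and $\bar b=b(x,t_k)$, and let $F,A,\eta$ be as in Lemma \ref{lem:mc} and its proof. Then
$$\eta=\frac{(A-h')-\bar b\,(F-h)}F,\qquad\|A-h'\|_2\le\frac\theta{\sqrt m},\qquad\|F-h\|_2\le\frac\theta{\sqrt m},$$
while $F$ and $h$ are surely $1+\mathcal O(\theta)$. Thus $\E\eta^2=\mathcal O(\theta^2/m)$, and \eqref{biasid} gives
$$\E\eta=-\Cov(A,F)+\mathcal O(\theta^3/m)=-\frac{\theta^2}{2m}q^2(1-q^2)\sin2x+\mathcal O(\theta^3/m).$$
The function $w=Q_su(\cdot,t_{k+1})$ satisfies $w'(x+s\bar b)=-q\sin x+\mathcal O(\theta)$ and $w''=\mathcal O(1)$. The conditional mean of $u(\tY_{t_{k+1}},t_{k+1})$ is $\E w(x+s\bar b+s\eta)$. By Taylor's formula it equals
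\begin{equation}\label{low1}
w(x+s\bar b)+\frac{s\theta^2}{2m}q^3(1-q^2)\sin2x\sin x+\mathcal O\Big(\frac{s\theta^3}m+s^2\theta^2\Big).
\end{equation}

\emph{Step 2: the discretization error in one step.} Let $\widehat Y_t$, $t\in[t_k,t_{k+1}]$, be a Brownian motion with constant drift $\bar b$, started at $x$. Let $\cL=\partial_t+\bar b\,\partial_x+\frac12\partial_x^2$. By \eqref{pde} and the equation $\partial_tb+bb'+\frac12b''=0$,
$$\cL u=(\bar b-b)u',\qquad\cL b=(\bar b-b)b'=\mathcal O(\theta^2),\qquad\cL(u')=(\bar b-b)u''-b'u'=\mathcal O(\theta).$$
Consequently $\cL u(x,t_k)=0$, and
$$\cL^2u(y,t)=-b'u''+\mathcal O(\theta^2)=\theta q_t^2\cos^2y+\mathcal O(\theta^2).$$
Two applications of It\^o's formula yield
\begin{equation}\label{low2}
w(x+s\bar b)-u(x,t_k)=\theta\int_{t_k}^{t_{k+1}}(t_{k+1}-t)\,q_t^2\,\E\cos^2\widehat Y_t\dd t+\mathcal O(s^2\theta^2).
\end{equation}

\emph{Step 3: summation.} Now average over $x=\tY_{t_k}$. All drifts are $\mathcal O(\theta)$, so $\tY_{t_k}$ and $\widehat Y_t$ lie within $\mathcal O(\theta)$ of centered Gaussian variables with variances $t_k$ and $t$. Hence
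$$\E\cos^2\widehat Y_t\ge\tfrac12-C\theta,\qquad\E[\sin2\tY_{t_k}\sin\tY_{t_k}]=\tfrac12(e^{-t_k/2}-e^{-9t_k/2})+\mathcal O(\theta).$$
Let $\omega(t)=\frac14q_t^3(1-q_t^2)(e^{-t/2}-e^{-9t/2})$ and $\bar\omega=\int\omega(t)\dd t>0$. Then $s\sum_{k<K}\omega(t_k)=\bar\omega+\mathcal O(s)$. Sum \eqref{low1} and \eqref{low2} over $k$, using $q_t^2\ge1/e$, $u(\cdot,1)=\varphi$ and $u(0,0)=\mu^\theta(\varphi)$. This gives
$$\nu^\theta(\varphi)-\mu^\theta(\varphi)\ge\frac{\theta s}{4e}+\frac{\bar\omega\theta^2}m-C\theta\Big(\theta s+\frac{\theta^2}m\Big).$$
We can therefore fix a universal $\theta_0\in(0,1/2]$ such that
\begin{equation}\label{low3}
\nu^\theta(\varphi)-\mu^\theta(\varphi)\ge c\,(\theta s+\theta^2/m)\qquad\text{for all }\theta\in[0,\theta_0].
\end{equation}

\emph{Step 4: regularization.} Let $\mu=\mu^{\theta_0}$. The normalized density ratio of $\mu^\theta$ is $1-\vartheta(\theta)(\cos x-e^{-1/2})$, where $\vartheta(\theta)=\theta/(1-\theta e^{-1/2})$. Hence $\mu_\varepsilon=\mu^\theta$ for the $\theta$ with $\vartheta(\theta)=(1-\varepsilon)\vartheta(\theta_0)$, and this $\theta$ lies in $[(1-\varepsilon)\theta_0,\theta_0]$. Also $\mu_\varepsilon(\varphi)-\mu(\varphi)=\varepsilon\,\vartheta(\theta_0)\Var_G\varphi$. Adding \eqref{low3}, we find
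$$\E\varphi(\tY^\varepsilon_{t_K})-\mu(\varphi)\ge c\big((1-\varepsilon)^2(s+1/m)+\varepsilon\big).$$
Since $s+1/m\le2$, the claim follows by considering $\varepsilon\le1/2$ and $\varepsilon>1/2$ separately.
\end{proof}

\subsection{Preliminary lemmas for Theorem \ref{th3}}
The variance of \eqref{est2} grows with $p$, so we absorb its fluctuation into the Gaussian increment. This device comes from the analysis of stochastic gradient samplers \cite{dnr,pw}. The next lemma is a simple Gaussian convolution inequality of the type developed in \cite{pw}.

\begin{lemma}\label{lem:conv}
Let $U$ be a centered random vector with $\E e^{\lambda\cdot U}\le e^{\varsigma|\lambda|^2/2}$ for all $\lambda\in\R^p$, and let $\epsilon\sim G$ be independent of $U$. Then $W_2^2(\Law(\epsilon+U),G)\le2p\varsigma^2$.
\end{lemma}
\begin{proof}
If $\varsigma\ge1/2$, use $\E|U|^2\le p\varsigma$. Otherwise, let $g$ be the density of $\Law(\epsilon+U)$ with respect to $G$, and let $U'$ be an independent copy of $U$. Then
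$$G(g^2)=\E e^{U\cdot U'}\le\E e^{\varsigma|U|^2/2}=\E e^{\sqrt\varsigma\,U\cdot\epsilon}\le\E e^{\varsigma^2|\epsilon|^2/2}=(1-\varsigma^2)^{-p/2}.$$
By Talagrand's inequality, the squared distance is at most $-p\log(1-\varsigma^2)\le2p\varsigma^2$.
\end{proof}

In the next lemma and in the proof of Theorem \ref{th3}, constants may depend on $\rho=\gamma/\xi$.

\begin{lemma}\label{lem:free}
Assume {\rm(\textbf{A1})} and {\rm(\textbf{A2})}, and let $\sigma^2=1-t\ge s$. For the estimator \eqref{est2}, put $\eta=\tilde b_m(x,t)-b(x,t)$ and $\beta=\E\eta$. If $\epsilon\sim G$ is independent of $\eta$, then
$$|\beta|\le\frac Cm,\qquad W_2\big(\Law(\epsilon+\sqrt s\,(\eta-\beta)),G\big)\le\frac{C\sqrt{ps}}{m\sigma}.$$
\end{lemma}
\begin{proof}
Let $f_j=f(x+\sigma Z_j)$ and $F=\frac1m\sum_jf_j$. For a unit vector $\mathbf e$,
$$\sigma\,\mathbf e\cdot\eta=\frac hF\,V_{\mathbf e},\qquad V_{\mathbf e}=\frac1m\sum_j\mathbf e\cdot(Z_j-\sigma b)\,\frac{f_j}h,\qquad\frac hF\le1+\frac{|F-h|}\xi.$$
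Here $|b|\le\rho$, and $f_j/h$ has mean $1$ and is $\rho$-Lipschitz in $Z_j$. The summands of $V_{\mathbf e}$ are independent and centered. Each is a product of two sub-Gaussian variables, so its sub-exponential norm is at most $C$. Bernstein's inequality \cite[Theorem 2.8.1]{vershynin} gives
\begin{equation}\label{bern}
\Pb(|V_{\mathbf e}|>y)\le2e^{-cm\min(y^2,y)},\qquad y>0,
\end{equation}
and hence $\|V_{\mathbf e}\|_8\le C/\sqrt m$. The function $F$ is $(\sigma\gamma/\sqrt m)$-Lipschitz in the batch, so $\|h/F\|_8\le C$ and $\|1-F/h\|_2\le C\sigma/\sqrt m$. It follows that
\begin{equation}\label{eta4}
\|\mathbf e\cdot\eta\|_4\le C/(\sigma\sqrt m).
\end{equation}
Since $\E V_{\mathbf e}=0$, identity \eqref{biasid} holds for this estimator too. It gives $|\mathbf e\cdot\beta|\le C/m$ for every $\mathbf e$, which is the first claim.

Let $\mathcal E$ be the event $\{\frac1m\sum_j(f_j-h)^2\le8\gamma^2\}$. Since $\E\exp((f_j-h)^2/(4\gamma^2))\le\sqrt2$, we have $\Pb(\mathcal E^c)\le2^{m/2}e^{-2m}\le e^{-m}$. On $\mathcal E$ we have $h/F\le C$ and $\frac1m\sum_j(f_j/h)^2\le C$. By the Cauchy-Schwarz inequality,
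$$|V_{\mathbf e}|\le C\Big(1+\Big(\frac1m\sum_j(\mathbf e\cdot Z_j)^2\Big)^{1/2}\Big)\quad\text{on }\mathcal E.$$
By concentration, the square root exceeds $1+z$ with probability at most $e^{-mz^2/2}$. Using this for $y$ above a large constant, and \eqref{bern} for the remaining $y$, we get
$$\Pb(\sigma|\mathbf e\cdot\eta|1_{\mathcal E}>y)\le2e^{-cmy^2},\qquad y>0.$$
Thus $\eta'=\eta1_{\mathcal E}-\E[\eta1_{\mathcal E}]$ satisfies $\E e^{\lambda\cdot\eta'}\le\exp(C|\lambda|^2/(m\sigma^2))$ for all $\lambda\in\R^p$; see \cite[Proposition 2.5.2 and Lemma 2.6.8]{vershynin}. For $\eta''=\eta-\beta-\eta'$, applying \eqref{eta4} to each coordinate gives
$$\E|\eta''|^2\le\E[|\eta|^21_{\mathcal E^c}]\le\frac{Cp\,e^{-m/2}}{m\sigma^2}\le\frac{Cp}{m^2\sigma^2}.$$
By Lemma \ref{lem:conv} with $U=\sqrt s\,\eta'$, the distance in the statement is at most $C\sqrt p\,s/(m\sigma^2)+\sqrt s\,\|\eta''\|_2$. The second claim follows because $\sqrt s\le\sigma$.
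\end{proof}

\subsection{Proof of Theorem \ref{th3}}
\begin{proof}
Let $\eta_k$ and $\beta_k$ be the quantities of Lemma \ref{lem:free} at $(\tY_{t_k},t_k)$. One step of the algorithm reads
$$\tY_{t_{k+1}}=\tY_{t_k}+s\,b(\tY_{t_k},t_k)+s\beta_k+\sqrt s\,\Xi_k,\qquad\Xi_k=\epsilon_{k+1}+\sqrt s\,(\eta_k-\beta_k).$$
We realize this chain as follows. Given the past, draw $(\Xi_k,\epsilon_k')$ from an optimal coupling of the conditional law of $\Xi_k$ with $G$. The coupling can be chosen measurably in $\tY_{t_k}$ \cite[Corollary 5.22]{villani}. The $\epsilon'_k$ are then independent with law $G$, and the $\Xi_k-\epsilon'_k$ are martingale differences. By Lemma \ref{lem:free}, for every $k\le K$,
$$\Big\|\sqrt s\sum_{j<k}(\Xi_j-\epsilon_j')\Big\|_2^2\le\frac{Cps}{m^2}\sum_{j=0}^{K-1}\frac s{1-t_j}\le\frac{Cps\log(eK)}{m^2}.$$
Using independent Brownian bridges, construct a Brownian motion $B$ with $B_{t_{k+1}}-B_{t_k}=\sqrt s\,\epsilon'_k$, and let $X$ solve \eqref{sde}. Then
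$$\tY_{t_k}-X_{t_k}=s\sum_{j<k}\big(b(\tY_{t_j},t_j)-b(X_{t_j},t_j)\big)-S_{t_k}+s\sum_{j<k}\beta_j+\sqrt s\sum_{j<k}(\Xi_j-\epsilon'_j).$$
Under (\textbf{A1}) and (\textbf{A2}), $b$ is $(\rho+\rho^2)$-Lipschitz in $x$. The process $S$ depends only on $X$, so Lemma \ref{lem:mart} with $\kappa=2\gamma\le2\rho$ gives $\|S_{t_k}\|_2\le Cs$. Hence
$$\|\tY_{t_k}-X_{t_k}\|_2\le Cs\sum_{j<k}\|\tY_{t_j}-X_{t_j}\|_2+C\Big(s+\frac{1+\sqrt{ps\log(eK)}}m\Big).$$
The discrete Gronwall inequality and $X_1\sim\mu$ finish the proof.
\end{proof}

\subsection{Preliminary lemma for Theorem \ref{th4}}
The following lemma passes from $W_1$ to $W_2$ without introducing the dimension.

\begin{lemma}\label{lem:interp}
Let $\nu_1,\nu_2\ll G$ be probability measures with $\int(\mathrm d\nu_i/\mathrm dG)^{1/3}\dd\nu_i\le R$, where $R\ge1$. With $w=W_1(\nu_1,\nu_2)$,
$$W_2^2(\nu_1,\nu_2)\le C(1+\log R)\,w\log(e+1/w).$$
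\end{lemma}
\begin{proof}
Take an optimal coupling for $W_1$. Its restriction to $\{|x-y|\le1\}$ has quadratic cost at most $w$. The remainder has mass $a\le\min(w,1)$, and we may assume $a>0$. Let $\pi_1,\pi_2$ be the normalized marginals of the remainder. Since $\pi_i\le\nu_i/a$, Jensen's inequality gives
$$\KL(\pi_i|G)\le\log\frac1a+3\log\int\Big(\frac{\mathrm d\nu_i}{\mathrm dG}\Big)^{1/3}\mathrm d\pi_i\le4\log\frac1a+3\log R.$$
By Talagrand's inequality and the triangle inequality, $W_2^2(\pi_1,\pi_2)\le32\log(1/a)+24\log R$. Replace the remainder by $a$ times an optimal coupling of $\pi_1$ and $\pi_2$. Then
$$W_2^2(\nu_1,\nu_2)\le w+a\big(32\log(1/a)+24\log R\big).$$
The claim follows because $a\mapsto a\log(e+1/a)$ is increasing.
\end{proof}

\subsection{Proof of Theorem \ref{th4}}
\begin{proof}
Here constants may depend on $\kappa$ and $\lambda_0$. Let $\nu=\Law(\tY^\varepsilon_{t_K})$ and $\lambda=\lambda_0\kappa\tau$, so that $f_\varepsilon=(f+\lambda)/(1+\lambda)$. This function satisfies (\textbf{B}) with constant $\kappa/(1+\lambda)$ and (\textbf{A2}) with constant $\lambda/(1+\lambda)$. Its parameters in Theorem \ref{th1} therefore obey
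$$L^2=\frac1{\lambda_0\tau}\le\frac1\tau\le m,\qquad\ell\le2\log(e+1/\tau),\qquad\delta\le\tau,\qquad L^2\delta\le c_0.$$
By \eqref{mainW1}, $W_1(\nu,\mu_\varepsilon)\le C\tau\log(e+1/\tau)$.

By (\textbf{B}) and the Poincar\'e inequality, $G(f^2)\le1+\kappa$ and $G(f_\varepsilon^2)\le1+\kappa$. Talagrand's inequality then gives
$$W_1(\mu_\varepsilon,\mu)\le\varepsilon\,W_1(G,\mu)\le\lambda\sqrt{2\log(1+\kappa)}\le C\tau.$$
The bound in $W_1$ follows from the triangle inequality.

For the bound in $W_2$, we check the hypothesis of Lemma \ref{lem:interp}. First, $\mu(f^{1/3})\le G(f^2)^{1/3}\le C$. Next, let $g=\mathrm d\nu/\mathrm d\mu_\varepsilon$. Lemma \ref{lem:gir}, applied to $f_\varepsilon$, shows that $g(X_1)=\E[D_1|X_1]$, and so $\mu_\varepsilon(g^2)\le\E D_1^2\le C$. By H\"older's inequality,
$$\int\Big(\frac{\mathrm d\nu}{\mathrm dG}\Big)^{1/3}\mathrm d\nu=\mu_\varepsilon\big(g^{4/3}f_\varepsilon^{1/3}\big)\le\mu_\varepsilon(g^2)^{2/3}\,G(f_\varepsilon^2)^{1/3}\le C.$$
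Lemma \ref{lem:interp} and the bound in $W_1$ now give $W_2^2(\nu,\mu)\le C\tau\log^2(e+1/\tau)$.
\end{proof}

\end{document}
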